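\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\summary}[1]{\textbf{\textup{#1}}}
\newcommand{\Zset}{\mathbb{Z}}
\newcommand{\Qset}{\mathbb{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bi}{\overline{\imath}}
\newcommand{\bj}{\overline{\jmath}}
\newcommand{\bk}{\overline{k}}
\spnewtheorem*{delayedproof}{Proof}{\bfseries}{\rmfamily}

\begin{document}

\title{The Number of Integer and Rational Octagons\\ in a Box of Fixed Side}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A system of octagonal (or UTVPI) constraints with integer constants has two
canonical forms: its \emph{strong} closure describes the rational solutions and
its \emph{tight} closure describes the integer ones. In this paper we ask how
many such forms there are, and how often the two agree. For every fixed integer
$M\ge1$ and $n\to\infty$, we determine, with exponentially small relative error,
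the number of integer solution sets and the number of rational solution sets
contained in $[0,M]^n$, and we describe the typical set of each kind. The answer
depends on the parity of $M$. If $M$ is even, almost every rational solution set
has a strong closure that is already tight. If $M$ is odd, almost none has, and
typically about half of the variables have a fractional bound. The integer count
for $M=1$ is the known theorem that almost all 2-SAT functions are unate.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An \emph{octagonal constraint} bounds $\pm v_k$ or $\pm v_k\pm v_l$, for two
different variables $v_k$ and $v_l$, by a constant, which in this paper is always
an integer. Systems of such constraints are used in constraint
programming~\cite{JaffarMSY94} and in program analysis~\cite{Mine06}. A system
can be read over the rationals or over the integers, and the two readings have
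different consequences. For instance, $v_0\le v_1$ and $v_0+v_1\le1$ entail
$v_0\le1/2$ in the first reading and $v_0\le0$ in the second. Accordingly there
are two canonical forms, the \emph{strong closure} and the \emph{tight closure}.

The computation of these forms is well understood. After work by Jaffar et
al.~\cite{JaffarMSY94}, Harvey and Stuckey~\cite{HarveyS97} and Lahiri and
Musuvathi~\cite{LahiriM05}, it was proved by Bagnara, Hill and
Zaffanella~\cite{BHZ} that the tight closure is obtained by inserting a single
rounding step, \emph{tightening}, into the algorithm for the strong closure. It is
natural to ask how much difference that step makes. How many tightly closed
graphs are there, and what proportion of the strong closures do they form? To
make the numbers finite, we confine the $n$ variables to the box $[0,M]^n$.

As far as we know, only the integer count for $M=1$ has been studied. The integer
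solution sets are then the satisfiable 2-SAT functions. In 2003, Bollob\'as,
Brightwell and Leader~\cite{BBL03} conjectured that there are
$(1+o(1))2^{n+\binom n2}$ of them, so that almost all are \emph{unate}, i.e.,
monotone after negating some variables. This was proved by Allen~\cite{Allen07}
and again by Ilinca and Kahn~\cite{IK09}. Later work extended the theorem to
longer Boolean clauses~\cite{BDLMZ23,DMZ22,IK12}. Two other lines of work are
close to ours. Kleitman and Rothschild~\cite{KR75} showed that almost all finite
partial orders have three levels. Mubayi and Terry~\cite{MT19} showed that, for
fixed even $r$, almost all metric spaces with distances in $\{1,\dots,r\}$ have
all distances at least $r/2$, and obtained an approximate description for odd
$r$; see also~\cite{BW16,KMPS24}.

In this paper we find both counts for every fixed $M$, as $n\to\infty$. Let
$t=\lfloor M/2\rfloor+1$ and $\lambda=1+1/t$. For even $M$, the numbers of integer
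and of rational solution sets are both asymptotic to $t^{2n(n-1)}$. For odd $M$
they are asymptotic, respectively, to
\[
  t^{2n(n-1)}\,2^n\lambda^{\binom n2}
  \qquad\text{and}\qquad
  t^{2n(n-1)}\sum_{s=0}^n\binom ns2^s\lambda^{2s(n-s)} .
\]
The reason for the difference is that, for odd $M$, two structures compete: one
has two levels and generalizes the unate functions, and the other has three levels
like the orders of Kleitman and Rothschild. Their sizes agree up to a factor
$2^{O(n)}$. Over the rationals the second structure is the larger. Tightening
reduces its size by a factor $2^{\Omega(n^2)}$, so that over the integers the first
one prevails.

The plan of the proof is a familiar one~\cite{DMZ22,IK12,MT19}: an approximate
description of almost all objects, obtained here from hypergraph containers, is
made exact by a recursion on $n$. The observation that two nearby points leave
little freedom for their distances to a third is also familiar from the metric
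case. The particular work needed here is to identify the two competing structures
for every odd $M$, and to decide between them in each of the two readings.

Section~\ref{sec:prelim} fixes the notation and states the results that we use.
Section~\ref{sec:layered} defines layered octagons, states the main theorems and
proves the lower bounds. Section~\ref{sec:templates} gives the approximate
description, and Section~\ref{sec:regular} makes it exact and completes the
proofs. Section~\ref{sec:conclusion} discusses limitations and open questions.

\section{Preliminaries}
\label{sec:prelim}

Except in Corollary~\ref{cor:uniform}, the integer $M\ge1$ is fixed, $n$ is large,
and implied constants may depend on $M$. A quantity is \emph{negligible} if it is
$O(2^{-\eta n})$ for some $\eta>0$ depending only on $M$; we write $\nu$ for any
such quantity. Intervals of weights are intervals of integers.

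We use the graph encoding of~\cite{BHZ,Mine06}. The variables are
$v_0,\dots,v_{n-1}$ and the set of \emph{nodes} is $\cN=\{0,\dots,2n-1\}$. The nodes
$2k$ and $2k+1$ \emph{belong} to $v_k$ and stand for $x_{2k}=v_k$ and
$x_{2k+1}=-v_k$. The other node of the variable to which $i$ belongs is $\bi$. A
graph $g\colon\cN\times\cN\to\Qset$ represents the constraints
$x_i-x_j\le g(i,j)$. It is \emph{octagonal} if it has no negative cycle and
$g(i,j)=g(\bj,\bi)$ for all $i,j$. An octagonal graph is \emph{closed} if always
$g(i,i)=0$ and $g(i,j)\le g(i,k)+g(k,j)$. It is \emph{strongly closed} if, in
addition, $2g(i,j)\le g(i,\bi)+g(\bj,j)$. A strongly closed graph is \emph{tightly
closed} if all its weights are integers and every $g(i,\bi)$ is even. The next
lemma combines the saturation theorems of Min\'e~\cite{Mine06}
with~\cite[Theorem~1]{BHZ}.

\begin{lemma}
\label{lem:saturation}
If $g$ is a closed octagonal graph, then the maximum of $x_i-x_j$ over its rational
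solutions is $\min\bigl\{g(i,j),\,(g(i,\bi)+g(\bj,j))/2\bigr\}$, and these maxima
form the strong closure of $g$. If $g$ is tightly closed, then each maximum is
attained at an integer solution.
\end{lemma}

\begin{definition}
\summary{(Rational and integer octagons.)}
A \emph{rational octagon} is a non-empty set consisting of the rational points of
$[0,M]^n$ that satisfy some system of octagonal constraints with integer
constants. It is \emph{tight} if its strong closure is tightly closed. An
\emph{integer octagon} is a non-empty set of the form $P\cap\Zset^n$, where $P$ is a
rational octagon. The numbers of rational and of integer octagons are denoted by
$R(n,M)$ and $T(n,M)$.
\end{definition}

By Lemma~\ref{lem:saturation}, $P$ is tight if and only if every $x_i-x_j$ attains
its maximum over $P$ at an integer point. Hence $P\mapsto P\cap\Zset^n$ is a
bijection from the tight rational octagons to the integer octagons. Thus $T(n,M)$
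also counts the tight rational octagons, and the tightly closed graphs that entail
$0\le v_k\le M$ for all $k$.

It is convenient to move the origin to the centre of the box, putting
$y_{2k}=v_k-M/2$ and $y_{2k+1}=-y_{2k}$. From now on, an \emph{arc} is an ordered
pair of nodes belonging to \emph{different} variables. The arcs $(i,j)$ and
$(\bj,\bi)$ are \emph{twins}; there are $2n(n-1)$ pairs of twins.

\begin{definition}
\summary{(Weighting, code.)}
A \emph{weighting} is a function $w$ from the arcs to $\{-M,\dots,M\}$ that gives
twins the same weight. It is \emph{closed} if
\begin{equation}
\label{eq:triangle}
  w(i,j)\le w(i,k)+w(k,j)
\end{equation}
whenever $i,j,k$ belong to three different variables. A \emph{code} is a pair
$(w,b)$, where $w$ is a closed weighting, $b\colon\cN\to\{0,\dots,M\}$ and
\begin{equation}
\label{eq:unary}
  w(i,k)+b(i)\le M \quad\text{for every arc $(i,k)$.}
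\end{equation}
The code is \emph{tight} if also
\begin{equation}
\label{eq:tight}
  w(i,k)+w(i,\bk)\ge M-2b(i) \quad\text{for every arc $(i,k)$.}
\end{equation}
\end{definition}

Deleting a variable from a code leaves a code, and preserves tightness. The
\emph{code of} a rational or integer octagon $S$ is given by
\[
  w(i,j)=\bigl\lceil\max\nolimits_S(y_i-y_j)\bigr\rceil,
  \qquad
  b(i)=\bigl\lfloor M/2-\max\nolimits_S y_i\bigr\rfloor .
\]

\begin{lemma}
\label{lem:code}
These formulas define an injection from the rational octagons to the codes, and an
injection from the integer octagons to the tight codes.
\end{lemma}
\begin{proof}
The form $y_i-y_j$ differs from $x_i-x_j$ by an integer, and $M/2-y_i$ is either
$M-v_k$ or $v_k$. So $w$ and $b$ list the strongest octagonal constraints with
integer constants that hold on $S$, which gives injectivity.
Property~\eqref{eq:triangle} holds because maxima and ceilings are subadditive.
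Property~\eqref{eq:unary} holds because $y_i\le M/2-b(i)$ and $-y_j\le M/2$. If $S$
is an integer octagon, then $\max_S y_i=M/2-b(i)$ exactly,
and~\eqref{eq:tight} follows from $2y_i=(y_i-y_k)+(y_i-y_{\bk})$.
\qed
\end{proof}

We need three results of extremal combinatorics. Part~(a) below is Mantel's
theorem together with the Erd\H{o}s--Simonovits stability
theorem~\cite{Simonovits68}, and part~(b) is the triangle removal
lemma~\cite{RS78}. Part~(c) is a case of~\cite[Theorem~2.6]{FOSU16}, which rests
on the container method of~\cite{BMS15,ST15}; see also~\cite{Terry18}.

\begin{lemma}
\label{lem:tools}
\begin{enumerate}
\item[(a)] A triangle-free graph on $2n$ vertices has at most $n^2$ edges. If it
has $n^2-o(n^2)$ edges, then it differs in $o(n^2)$ edges from a complete
bipartite graph with parts of size $n$.
\item[(b)] A graph with $O(n)$ vertices and $o(n^3)$ triangles can be made
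triangle-free by deleting $o(n^2)$ edges.
\item[(c)] Fix $\varepsilon>0$, a finite set of colours, and a non-empty set of
forbidden edge-colourings of the ordered triangle. For large $n$ there is a family
of $2^{o(n^2)}$ assignments of non-empty sets of colours to the edges of $K_n$ with
the following properties. Every colouring of $K_n$ without a forbidden triangle
takes its colours from one of the assignments. In each assignment, at most
$\varepsilon n^3$ triangles admit a forbidden colouring.
\end{enumerate}
\end{lemma}

\section{Layered Octagons}
\label{sec:layered}

Let $t=\lfloor M/2\rfloor+1$, so that $M$ is $2t-2$ or $2t-1$, and put
\[
  \lambda=1+\frac1t,\qquad
  \theta=1-\frac1{(t+1)^2},\qquad
  c=\begin{cases}t^4,&\text{if $M$ is even;}\\
                 t^3(t+1),&\text{if $M$ is odd.}\end{cases}
\]

\begin{definition}
\summary{(Level function.)}
For even $M$, the only \emph{level function} is the \emph{flat} function
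$\ell\equiv0$ on $\cN$, and we put $I(0,0)=[t-1,M]$.

For odd $M$, a \emph{level function} is a function $\ell$ on $\cN$ with
$\ell(\bi)=-\ell(i)$ that is either \emph{integral}, with all values in
$\{-1,0,1\}$, or \emph{half-integral}, with all values in
$\{\pm\frac12,\pm\frac32\}$. A variable is \emph{outer} if $|\ell|\ge1$ on its
nodes. A half-integral level function without outer variables is \emph{unate}. For
two levels $a,a'$ we put
\[
  I(a,a')=\begin{cases}
    [t,M],&\text{if $a'\le a$;}\\
    [t-1,M],&\text{if $a'=a+1$;}\\
    [t-1,M-1],&\text{if $a'\ge a+2$.}
  \end{cases}
\]
\end{definition}

Note that $I(a,a')=I(-a',-a)$. This interval has $t+1$ elements if $a'=a+1$, and
$t$ elements otherwise.

\begin{definition}
\summary{(Layered code, layered octagon.)}
For a level function $\ell$, let $W_\ell$ be the set of weightings with
$w(i,j)\in I(\ell(i),\ell(j))$ for every arc. A code $(w,b)$ is \emph{layered} by
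$\ell$ if $w\in W_\ell$ and $b=0$. An octagon is layered by $\ell$ if its code is.
\end{definition}

For odd $M$, let $s$ be the number of outer variables. Counting the pairs of twins
that climb exactly one level, we get
\begin{equation}
\label{eq:size}
  |W_\ell|=t^{2n(n-1)}\cdot
  \begin{cases}
    1,&\text{if $\ell$ is flat;}\\
    \lambda^{2s(n-s)},&\text{if $\ell$ is integral;}\\
    \lambda^{\binom n2-\binom s2},&\text{if $\ell$ is half-integral.}
  \end{cases}
\end{equation}
For a given $s$ there are $\binom ns2^s$ integral and $\binom ns2^n$ half-integral
level functions. For even $M$ let $T^*(n)=R^*(n)=c^{\binom n2}$, and for odd $M$ let
\[
  T^*(n)=2^nc^{\binom n2},\qquad
  R^*(n)=t^{2n(n-1)}\sum_{s=0}^n\binom ns2^s\lambda^{2s(n-s)} .
\]
Since $2s(n-s)=n^2/2-2(s-n/2)^2$, for odd $M$ we have
\begin{equation}
\label{eq:ratio}
  \frac{R^*(n)}{T^*(n)}
  =(2\lambda)^{n/2}\sum_{s=0}^n\frac{\binom ns}{2^n}\,
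     2^{s-n/2}\lambda^{-2(s-n/2)^2}
  =\Theta\Bigl(\frac{(2\lambda)^{n/2}}{\sqrt n}\Bigr).
\end{equation}
We can now state the main results.

\begin{theorem}
\label{thm:integer}
For every fixed $M\ge1$ we have $T(n,M)=(1+\nu)\,T^*(n)$. All but a negligible
fraction of the integer octagons are layered by the flat level function if $M$ is
even, and by a unate level function if $M$ is odd.
\end{theorem}

\begin{theorem}
\label{thm:rational}
For every fixed $M\ge1$ we have $R(n,M)=(1+\nu)\,R^*(n)$. All but a negligible
fraction of the rational octagons are layered by the flat level function if $M$ is
even, and by an integral level function if $M$ is odd.
\end{theorem}

In geometric terms, an arc of weight $w$ cuts a corner of a coordinate square to
depth $M-w$. For even $M$, a typical octagon cuts all corners independently, to
depth at most $M/2$. For odd $M$, some corners may be cut to depth $(M+1)/2$. A
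typical integer octagon has one such corner in every square. A typical rational
octagon has two adjacent ones in each square spanned by an outer and a non-outer
variable. When both are cut to that depth, the two cuts cross and produce a
fractional bound. This answers the question about tightening.

\begin{corollary}
\label{cor:tight}
Fix $M\ge1$ and choose a rational octagon $P$ uniformly at random. If $M$ is even,
then $P$ is tight with probability $1-\nu$. If $M$ is odd, then $P$ is tight with
probability $\Theta\bigl(\sqrt n\,(2\lambda)^{-n/2}\bigr)$; moreover, for any
$\omega(n)\to\infty$, with probability $1-o(1)$ the number of variables whose
maximum or minimum over $P$ is not an integer is within $\omega(n)$ of $n/2$.
\end{corollary}

A coarser estimate holds uniformly in $M$.

\begin{corollary}
\label{cor:uniform}
For every $\varepsilon>0$ there is an $n_0$ such that, for all $n\ge n_0$ and all
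$M\ge1$, with $c=c(M)$ as above,
\[
  c^{\binom n2}\le T(n,M)\le R(n,M)
  \le(M+1)^{2n}\bigl((1+\varepsilon)c\bigr)^{\binom n2}.
\]
\end{corollary}

These four statements are proved at the end of Section~\ref{sec:regular}. We begin
with three lemmas that settle the counting problem for layered objects.

\begin{lemma}
\label{lem:realize}
Let $\ell$ be a level function and $w\in W_\ell$. Then $(w,0)$ is the code of a
rational octagon $P$. We have $\max_Py_i\ge(M-1)/2$ for all $i$, and
$\max_Py_i=M/2$ if $\ell(i)>-1$. If $\ell$ is flat or unate, then $(w,0)$ is also
the code of an integer octagon.
\end{lemma}
\begin{proof}
Extend $w$ to a graph $g$ by putting $g(i,i)=0$, and $g(i,\bi)=M-1$ if
$\ell(i)\le-1$ and $g(i,\bi)=M$ otherwise. All weights between distinct nodes lie
in $[t-1,M]$, so they are non-negative and $g$ is octagonal. To see that $g$ is
closed, it suffices to consider distinct nodes $i,k,j$. We have
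$g(i,k)+g(k,j)\ge M$ unless $M$ is odd and both terms equal $t-1$. In that case
$\ell(i)<\ell(k)<\ell(j)$, so $\ell(j)\ge\ell(i)+2$ and $g(i,j)\le M-1=2t-2$; this
includes the case $j=\bi$.

Let $P'$ be the set of rational points satisfying $y_i-y_j\le g(i,j)$ for all
$i,j$. Apply Lemma~\ref{lem:saturation} in the coordinates $y$. It gives
$\max_{P'}y_i=g(i,\bi)/2$. For an arc $(i,j)$, the number $(g(i,\bi)+g(\bj,j))/2$ is
at least $M-\frac12$, unless $\ell(i)\le-1$ and $\ell(j)\ge1$, when it equals
$M-1\ge w(i,j)$. Hence $\max_{P'}(y_i-y_j)\ge w(i,j)-\frac12$. The rational octagon
$P$ cut out of the box by the constraints $y_i-y_j\le w(i,j)$ on the arcs contains
$P'$. So it has code $(w,0)$ and the stated bounds.

If $\ell$ is flat or unate, then every $g(i,\bi)$ equals $M$ and $g$ is strongly
closed. Translating back to the coordinates $x$ preserves this, keeps the weights
integral, and turns the weights $g(i,\bi)$ into $2M$ and $0$. The translated graph
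is tightly closed, and the last claim follows from Lemma~\ref{lem:saturation}.
\qed
\end{proof}

\begin{lemma}
\label{lem:lower}
At least $(1-\nu)T^*(n)$ integer octagons are layered by a flat or unate level
function. At least $(1-\nu)R^*(n)$ rational octagons are layered by a flat or
integral level function.
\end{lemma}
\begin{proof}
For even $M$ this follows from Lemma~\ref{lem:realize} and~\eqref{eq:size}. For odd
$M$ we must also control the overlaps between the sets $W_\ell$. In the integral
case keep only the functions with $n/4\le s\le3n/4$; by~\eqref{eq:ratio}, the
others contribute a negligible part of $R^*(n)$.

Say that $w\in W_\ell$ \emph{reveals} $\ell$ if an arc of weight $t-1$ leaves every
node below the top level. Such a node has $\Omega(n)$ arcs to the next level, and in
a uniformly random $w\in W_\ell$ each of them has weight $t-1$ independently with
probability $1/(t+1)$. So all but a negligible fraction of $W_\ell$ reveals $\ell$.
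If $w$ reveals $\ell$, then the top level consists exactly of the nodes that no arc
of weight $t-1$ leaves. The top level determines a unate function, and likewise an
integral one. Hence no weighting reveals two functions of the same kind.
\qed
\end{proof}

\begin{lemma}
\label{lem:layered-upper}
There are at most $(1+\nu)R^*(n)$ layered codes, and at most $(1+\nu)T^*(n)$
layered tight codes.
\end{lemma}
\begin{proof}
This is clear for even $M$, so let $M$ be odd. By~\eqref{eq:size}, the integral
level functions contribute at most $R^*(n)$ codes, and the half-integral ones at
most
\[
  T^*(n)\sum_s\binom ns\lambda^{-\binom s2}=T^*(n)\,2^{O(\log^2n)} .
\]
By~\eqref{eq:ratio}, the latter is a negligible part of $R^*(n)$.

In a layered tight code, \eqref{eq:tight} forbids $w(i,k)=w(i,\bk)=t-1$. If $i$ is
the lower node of an outer variable and $k$ belongs to a non-outer variable, this
combination is allowed in $W_\ell$, and it is one of at most $(t+1)^2$. There are
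$s(n-s)$ such conditions, on different pairs of variables, so $\ell$ layers at most
$|W_\ell|\,\theta^{s(n-s)}$ tight codes. As $\lambda^2\theta\ge1$, the integral
functions contribute at most
\[
  3^n\,t^{2n(n-1)}(\lambda^2\theta)^{n^2/4}=T^*(n)\,2^{-\Omega(n^2)} .
\]
We have $1/\lambda\le\theta$ and $\binom s2+s(n-s)\ge s(n-1)/2$. So the
half-integral functions contribute at most
$T^*(n)\sum_{s\ge0}\bigl(n\theta^{(n-1)/2}\bigr)^s=(1+\nu)T^*(n)$.
\qed
\end{proof}

\section{Templates}
\label{sec:templates}

It remains to show that almost all codes, and almost all tight codes, are layered.
In this section we prove an approximate version.

\begin{definition}
\summary{(Template.)}
A \emph{template} $\tau$ assigns to every arc a non-empty interval
$\tau(i,j)=[L(i,j),U(i,j)]\subseteq[-M,M]$, giving twins the same interval. It
\emph{contains} the weightings with $w(i,j)\in\tau(i,j)$ for every arc, and its
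\emph{size} is their number. A triple of variables is \emph{unsafe} if
$U(i,j)>L(i,k)+L(k,j)$ for some nodes $i,j,k$, one from each of the three variables.
\end{definition}

We write $\sigma(i,j)=U(i,j)-L(i,j)+1$. The square of the size of $\tau$ is the
product of $\sigma(i,j)$ over all arcs.

\begin{definition}
\summary{(Basic level function.)}
A level function is \emph{basic} if it is flat, or unate, or integral with exactly
$\lfloor n/2\rfloor$ outer variables.
\end{definition}

\begin{lemma}
\label{lem:stability}
Consider a sequence of templates $\tau$, with $n\to\infty$, having $o(n^3)$ unsafe
triples and size at least $c^{n^2/2}\,2^{-o(n^2)}$. Then there are basic level
functions $\ell$ such that $\tau(i,j)=I(\ell(i),\ell(j))$ for all but $o(n^2)$ arcs.
\end{lemma}
\begin{proof}
Discarding $o(n)$ variables affects neither the hypothesis nor the conclusion, and
we shall do so several times. In particular, whenever $o(n^2)$ pairs are
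exceptional in some sense, we may assume that each variable meets only $o(n)$ of
them, uniformly.

\smallskip\noindent\emph{Step 1: removing the unsafe triples.}
There are finitely many unsafe templates on three ordered variables. For each of
them, form a tripartite graph on three copies of the set of variables, joining
copies of two different variables when $\tau$ gives that pair the prescribed
intervals. This graph has $o(n^3)$ triangles. By Lemma~\ref{lem:tools}(b), there is
therefore a set of $o(n^2)$ pairs of variables such that every unsafe triple
includes one of them. Call a pair of nodes \emph{usable} if its two variables are
different and do not form a pair of this set. We may assume that each node lies in
$o(n)$ unusable pairs. If $i,j,k$ are pairwise usable, then
\begin{equation}
\label{eq:safe}
  U(i,j)\le L(i,k)+L(k,j).
\end{equation}

\smallskip\noindent\emph{Step 2: templates without short pairs.}
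A usable pair $\{i,k\}$ is \emph{short} if $L(i,k)+L(k,i)<M$. Suppose for the moment
that there is no short pair. Then every usable pair satisfies
\begin{equation}
\label{eq:pair}
  \sigma(i,k)+\sigma(k,i)\le M+2,
\end{equation}
with equality exactly when $U(i,k)=U(k,i)=L(i,k)+L(k,i)=M$.

If $M$ is even, then $\sigma(i,k)\sigma(k,i)\le t^2$, with equality only if both
intervals are $[t-1,M]$.

If $M$ is odd, call a usable pair \emph{heavy} when equality holds
in~\eqref{eq:pair}. A heavy pair has $\sigma(i,k)\sigma(k,i)\le t(t+1)$, with
equality only if its intervals are $[t-1,M]$ and $[t,M]$. Any other usable pair has
$\sigma(i,k)\sigma(k,i)\le t^2$, with equality only if both intervals have $t$
elements. The heavy pairs form a triangle-free graph. Indeed, if $i,j,k$ were
pairwise heavy, then~\eqref{eq:safe} would give
\[
  L(i,k)+L(k,j)\ge M,\qquad L(j,k)+L(k,i)\ge M .
\]
The left-hand sides add up to $2M$, so both are equalities. By symmetry, any two of
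$L(i,k)$, $L(k,j)$, $L(j,i)$ would add up to $M$, and each would equal $M/2$, which
is not an integer. By Lemma~\ref{lem:tools}(a), at most $n^2$ of the fewer than
$2n^2$ usable pairs are heavy.

For either parity, it follows that the size is at most $c^{n^2/2}\,2^{o(n^2)}$.

\smallskip\noindent\emph{Step 3: removing the short pairs.}
Let $\{i,k\}$ be short, and let $j$ form usable pairs with $i$ and $k$.
Adding~\eqref{eq:safe} to $U(k,j)\le L(k,i)+L(i,j)$ gives
$\sigma(i,j)+\sigma(k,j)\le M+1$. The pair $\{\bi,\bk\}$ is short too. Hence the eight
arcs from $i,k,\bi,\bk$ to $j,\bj$ allow at most $c_0^2$ combinations of weights,
where $c_0=((M+1)/2)^4<c$.

Take a maximal family of disjoint pairs of variables each containing a short pair,
and let $m$ be its cardinality. Delete these pairs of variables one after the other,
and apply Step~2 to what remains. The size of $\tau$ is then seen to be at most
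\[
  c_0^{\binom n2-\binom{n-2m}2}\;c^{\binom{n-2m}2}\;2^{o(n^2)} .
\]
The hypothesis forces $m=o(n)$, so we may assume that there is no short pair. It
also forces all but $o(n^2)$ usable pairs to attain the bounds on
$\sigma(i,k)\sigma(k,i)$ given in Step~2. This finishes the proof for even $M$. From
now on $M$ is odd, and the hypothesis also forces $n^2-o(n^2)$ pairs to be heavy.

\smallskip\noindent\emph{Step 4: the two sides.}
By Lemma~\ref{lem:tools}(a), the nodes split into two sides $X$ and $Y$, of equal
size, such that with $o(n^2)$ exceptions a pair is heavy if and only if it
\emph{crosses} from one side to the other. Let $D$ be the set of nodes $i$ that lie
on the opposite side from $\bi$. If $i\in D$ and $j\notin D$, then exactly one of
$\{i,j\}$ and $\{\bi,\bj\}$ crosses, whereas both or neither are heavy. So
$|D|(2n-|D|)=o(n^2)$. After discarding $o(n)$ variables, either $\overline X=Y$ or
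$\overline X=X$.

Call a usable pair \emph{good} if it crosses and has the intervals $[t-1,M]$ and
$[t,M]$, or if it does not cross and both its intervals have $t$ elements. We may
assume that each node forms a good pair with all but at most $\Delta=o(n)$ nodes.
Write $i\to k$ if $\{i,k\}$ is a good crossing pair and $\tau(i,k)=[t-1,M]$. Then
$i\to k$ if and only if $\bk\to\bi$. For a good pair $\{i,j\}$ that does not cross,
we have two rules.
\begin{enumerate}
\item[(A)] If $i\to k\to j$ for some $k$, then $\tau(i,j)=[t-1,M-1]$. Indeed,
\eqref{eq:safe} gives $U(i,j)\le2t-2$, and also
$M=U(i,k)\le L(i,j)+L(j,k)=L(i,j)+t$.
\item[(B)] If $j\to k$ for some $k$ with $\{i,k\}$ good, then $\tau(i,j)=[t,M]$,
because $M=U(i,k)\le L(i,j)+t-1$. The same holds if $k\to i$ for some $k$ with
$\{k,j\}$ good, because $M=U(k,j)\le t-1+L(i,j)$.
\end{enumerate}

\smallskip\noindent\emph{Step 5: the levels.}
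Call a node a \emph{source} if at most $\Delta$ arrows enter it, a \emph{sink} if at
most $\Delta$ arrows leave it, and \emph{mixed} otherwise. No node is both a source
and a sink, and $i\mapsto\bi$ exchanges sources with sinks.

If $k\to j$, then $k$ is a source or $j$ is a sink. For otherwise we could choose
$i\to k$ with $\{i,j\}$ good, and then $j\to h$ with $\{i,h\}$ good, and rules~(A)
and~(B) would give different values to $\tau(i,j)$. So two mixed nodes on opposite
sides never form a good pair. Hence one side, say $X$, has at most $\Delta$ mixed
nodes. Discard their variables, keeping the classification of the other nodes.

Suppose that $\overline X=Y$. Then no mixed node remains. If $X$ has $p$ sources,
then $Y$ has $n-p$ sources. A good crossing pair of sources is an arrow entering a
source, so $p(n-p)=o(n^2)$. We may therefore assume that one side consists of
sources and the other of sinks, and we give them the levels $-\frac12$ and
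$\frac12$. Suppose instead that $\overline X=X$. Then we give level $-1$ to the
sources in $X$, level $1$ to the sinks in $X$, and level $0$ to all of $Y$; there
are $n/2+o(n)$ outer variables.

In both cases, all but $o(n^2)$ crossing pairs are arrows that climb one level, and
these have the required intervals. We may assume that each node lies in only $o(n)$
other crossing pairs. Every level has $\Omega(n)$ nodes. Let $\{i,j\}$ be good and
not crossing. If $\ell(j)=\ell(i)+2$, then rule~(A) applies. Otherwise
$\ell(j)\le\ell(i)$, and rule~(B) applies: in its first form if $j$ is below the top
level, and in its second form if $j$, and hence $i$, is at the top level. Thus
$\tau(i,j)=I(\ell(i),\ell(j))$. Finally, restore the discarded variables and change
$o(n)$ levels so as to make $\ell$ basic.
\qed
\end{proof}

Inside a large template, almost every weighting looks random. We record the
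property that will be needed.

\begin{definition}
\summary{(Regular weighting.)}
Let $\ell$ be a basic level function and $\gamma>0$. A \emph{block} is a set of at
least $\gamma n$ nodes of the same level. A weighting is
\emph{$(\ell,\gamma)$-regular} if the following hold for any two blocks $A$ and $B$,
not necessarily disjoint, of levels $a$ and $a'$:
\begin{enumerate}
\item[(i)] each value in $I(a,a')$ is the weight of at least $|A||B|/(4t)$ arcs in
$A\times B$;
\item[(ii)] at most $|A||B|/(8t)$ arcs in $A\times B$ have a weight outside
$I(a,a')$.
\end{enumerate}
\end{definition}

\begin{lemma}
\label{lem:regular}
For every $\gamma>0$ there is a $\delta>0$ such that, for large $n$, all but at most
$c^{n^2/2}\,2^{-\delta n^2}$ closed weightings are $(\ell,\gamma)$-regular for some
basic $\ell$.
\end{lemma}
\begin{proof}
Put $\kappa=\gamma^4/(256t^2)$, and choose $0<\beta\le\gamma^2/(8t)$ with
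$(2M+1)^\beta\le e^{\kappa/2}$. By Lemma~\ref{lem:stability} there is an
$\varepsilon>0$ with the following property for large $n$: a template with at most
$\varepsilon n^3$ unsafe triples and size at least
$c^{n^2/2}\,2^{-\varepsilon n^2}$ agrees with the intervals of some basic $\ell$ on
all but $\beta n^2$ arcs.

Regard a weighting as a colouring of the pairs of variables by quadruples of
weights, and apply Lemma~\ref{lem:tools}(c), forbidding the violations
of~\eqref{eq:triangle}. Replace each assignment by the smallest template containing
all its colourings. The three arcs in~\eqref{eq:triangle} come from three different
pairs of variables, so an unsafe triple of the template admits a forbidden colouring
in the assignment. Thus the closed weightings are covered by $2^{o(n^2)}$ templates,
each with at most $\varepsilon n^3$ unsafe triples. The templates of size less than
$c^{n^2/2}\,2^{-\varepsilon n^2}$ contain few enough weightings in total.

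Let $\tau$ be any other template of the cover, and $\ell$ a basic function as above.
Since $|W_\ell|\le c^{n^2/2}$, the size of $\tau$ is at most
$c^{n^2/2}e^{\kappa n^2/2}$. Every weighting in $\tau$ satisfies~(ii). Choose one
uniformly at random, and fix $A$, $B$ and a value in $I(a,a')$. At least
$\frac34|A||B|$ pairs in $A\times B$ are arcs with interval $I(a,a')$, and each takes
the given value with probability at least $1/(2t)$. So the number of arcs counted
in~(i) has mean at least $3|A||B|/(8t)$. It is a sum of at most $2n^2$ independent
terms in $\{0,1,2\}$, one for each pair of twins. By Hoeffding's inequality, it falls
below $|A||B|/(4t)$ with probability at most $e^{-\kappa n^2}$. There are $2^{O(n)}$
choices of $A$, $B$ and the value. Hence $\tau$ contains at most
$c^{n^2/2}e^{-\kappa n^2/2}\,2^{O(n)}$ weightings that are not
$(\ell,\gamma)$-regular.
\qed
\end{proof}

\section{Regular Weightings}
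\label{sec:regular}

In this section $\gamma<1/(8M+4)$ is a small positive constant, $\ell$ is a basic
level function, and $w$ is a closed $(\ell,\gamma)$-regular weighting. Let $\Lambda$
be the set of values of $\ell$. The number of nodes of level $a\in\Lambda$ is
$\mu_an+O(1)$, where $\mu_0=2$ if $\ell$ is flat, $\mu_{\pm1/2}=1$ if $\ell$ is
unate, and $(\mu_{-1},\mu_0,\mu_1)=(\frac12,1,\frac12)$ if $\ell$ is integral.

Regularity says nothing directly about any single node, so we examine each node
against the bulk of the others.

\begin{definition}
\summary{(Profile.)}
A value is \emph{popular} for the node $i$ and the level $a\in\Lambda$ if it equals
$w(i,k)$ for at least $\gamma n$ nodes $k$ of level $a$. Let $l_i(a)$ and $h_i(a)$
be the least and the greatest popular value. The \emph{profile} of $i$ is the family
of intervals $J_i(a)=[l_i(a),h_i(a)]$, and we put
\[
  \rho(i)=\prod_{a\in\Lambda}|J_i(a)|^{\mu_a}.
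\]
An arc $(i,k)$ is \emph{stray} if $w(i,k)\notin J_i(\ell(k))$.
\end{definition}

Popular values exist by the choice of $\gamma$, and at most $3(2M+1)\gamma n$ stray
arcs leave any node. For every node $i$ and all $a,a'\in\Lambda$ we have
\begin{align}
\label{eq:row}
  h_i(a')&\le l_i(a)+\min I(a,a'),\\
\label{eq:two-rows}
  \max I(a,a')&\le l_{\bi}(-a)+l_i(a').
\end{align}
For~\eqref{eq:row}, the nodes $j$ of level $a$ with $w(i,j)=l_i(a)$ form a block, and
so do the nodes $k$ of level $a'$ with $w(i,k)=h_i(a')$. By regularity, some arc
$(j,k)$ between these blocks has weight $\min I(a,a')$, and we
apply~\eqref{eq:triangle}. For~\eqref{eq:two-rows}, use the block of nodes $j$ of
level $a$ with $w(j,i)=w(\bi,\bj)=l_{\bi}(-a)$, the block of nodes $k$ of level $a'$
with $w(i,k)=l_i(a')$, and an arc $(j,k)$ of weight $\max I(a,a')$.

\begin{lemma}
\label{lem:profile}
Every node $i$ satisfies $\rho(i)\rho(\bi)\le c$. If equality holds, then there is a
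number $p$ such that $J_i(a)=I(p,a)$ and $J_{\bi}(a)=I(-p,a)$ for all
$a\in\Lambda$. Here $p=0$ if $\ell$ is flat, $p\in\{\pm\frac12,\pm\frac32\}$ if
$\ell$ is unate, and $p\in\{-1,0,1\}$ if $\ell$ is integral.
\end{lemma}
\begin{proof}
Let $M$ be even. By~\eqref{eq:row}, both $J_i(0)$ and $J_{\bi}(0)$ have at most $t$
elements, which gives the inequality. If both have $t$ elements, then their lower
ends are at most $t-1$. By~\eqref{eq:two-rows} these ends add up to at least $2t-2$,
so both intervals are $[t-1,M]$.

Let $M$ be odd. For distinct levels $a$ and $a'$, adding the instances
of~\eqref{eq:row} for $(a,a')$ and $(a',a)$ gives
\begin{equation}
\label{eq:sum}
  |J_i(a)|+|J_i(a')|\le2t+1 .
\end{equation}
Hence $|J_i(a)||J_i(a')|\le t(t+1)$. As $\rho(i)$ is the geometric mean of these
products over the one or two pairs of consecutive levels, $\rho(i)\le t(t+1)$.

Suppose first that one of the two nodes, say $\bi$, has $l_{\bi}(a)\ge t$ for all
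$a$. Then $\rho(\bi)\le t^2$, and the inequality follows. In case of equality,
$J_{\bi}(a)=[t,M]$ for all $a$, and so $l_i(a)\ge t-1$ for all $a$,
by~\eqref{eq:two-rows} with $a'=a$. Moreover, on any two consecutive levels the
intervals $J_i$ have $t$ and $t+1$ elements, in some order. By~\eqref{eq:sum},
exactly one level $a_0$ has $|J_i(a_0)|=t+1$, and if $\ell$ is integral then
$a_0=0$. Thus $J_i(a_0)=[t-1,M]$. Now~\eqref{eq:row} gives $l_i(a)\ge t$ for
$a<a_0$, and $h_i(a)\le M-1$ for $a>a_0$. Therefore $J_i(a)=I(p,a)$ with $p=a_0-1$.
Since $-p\ge\max\Lambda$, we also have $J_{\bi}(a)=I(-p,a)$.

Suppose now that $l_{\bi}(-a)\le t-1$ and $l_i(a')\le t-1$ for some $a,a'$. For every
such choice, \eqref{eq:two-rows} gives $\max I(a,a')\le M-1$. So $\ell$ is integral,
$-a=a'=1$, and both lower ends equal $t-1$. For both nodes, then, the lower end is
$t-1$ at level $1$ and at least $t$ at the levels $0$ and $-1$. Hence $\rho(i)$ and
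$\rho(\bi)$ are at most $t^{3/2}(t+1)^{1/2}=\sqrt c$, and equality gives the
conclusion with $p=0$.
\qed
\end{proof}

Call a variable \emph{deficient} if its nodes satisfy $\rho(i)\rho(\bi)<c$. There are
finitely many possible profiles, so in that case $\rho(i)\rho(\bi)\le c_1$ for a
constant $c_1<c$ that depends only on $M$.

If no variable is deficient, then Lemma~\ref{lem:profile} provides a level function
$\ell'$ with $J_i(a)=I(\ell'(i),a)$ for all $i$ and $a$. In that case we call an arc
$(i,j)$ \emph{deviant} if $w(i,j)\notin I(\ell'(i),\ell'(j))$. If $k$ has level $a$
under $\ell$, we say that the profiles of $i$ and $\bi$ \emph{offer} the values in
$I(\ell'(i),a)$ to the arc $(i,k)$, and the values in
$J_{\bi}(-a)=I(a,\ell'(i))$ to the arc $(k,i)$. The next lemma shows that a deviant
arc prevents the offered values from being chosen independently.

\begin{lemma}
\label{lem:deviant}
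Let $(i,j)$ be a deviant arc. There is a level $a\in\Lambda$, depending only on
$\Lambda$, $\ell'(i)$, $\ell'(j)$ and $w(i,j)$, with the following property. For
every node $k$ of a third variable with $\ell(k)=a$, some value offered to an arc
between $i$ and $k$ and some value offered to an arc between $j$ and $k$
violate~\eqref{eq:triangle} when combined with $w(i,j)$.
\end{lemma}
\begin{proof}
Put $p=\ell'(i)$, $q=\ell'(j)$ and $u=w(i,j)$. If $M$ is even, then $u\le t-2$, and
the values $w(i,k)=M$ and $w(j,k)=t-1$ violate $w(i,k)\le u+w(j,k)$. If $M$ is odd,
there are three cases.

If $u\le t-2$, take $a=\min\Lambda$. Then $a\le p+1$, so $M\in I(p,a)$. The values
$w(i,k)=M$ and $w(j,k)=\min I(q,a)\le t$ violate $w(i,k)\le u+w(j,k)$.

If $u=M$ and $q\ge p+2$, take $a=p+1$, which lies in $\Lambda$. The values
$w(i,k)=w(k,j)=t-1$ are offered, and they violate $u\le w(i,k)+w(k,j)$.

In the remaining case, $u=t-1$ and $q\le p$. If $q+1\in\Lambda$, take $a=q+1$. The
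values $w(i,k)=M$ and $w(j,k)=t-1$ are offered, and they violate
$w(i,k)\le u+w(j,k)$. If $q+1\notin\Lambda$, then
$\max\Lambda\le q\le p\le\max\Lambda+1$, so $a=p-1$ lies in $\Lambda$. The values
$w(k,j)=M$ and $w(k,i)=t-1$ are offered, and they violate $w(k,j)\le w(k,i)+u$.
\qed
\end{proof}

We now show that codes with a deficient variable or a deviant arc are rare. Let
$\mathcal F$ be either the class of all codes or the class of tight codes, and let
$F(n)$ be the number of its members on $n$ variables.

\begin{lemma}
\label{lem:rare}
If the constant $\gamma$ is small enough, then at most
\[
  \nu\cdot\bigl(c^nF(n-1)+c^{2n}F(n-2)\bigr)
\]
codes in $\mathcal F$ have a weighting that, for some basic $\ell$, is
$(\ell,\gamma)$-regular and has a deficient variable or a deviant arc.
\end{lemma}
\begin{proof}
We write $\varphi$ for quantities that depend only on $M$ and $\gamma$ and tend to
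$0$ with $\gamma$.

We first show that $\ell$ is almost determined by what remains of the weighting after
one or two given variables are deleted. Suppose that $w$ and $\tilde w$ have the same
remainder and are regular for $\ell$ and $\tilde\ell$, respectively. Let $A$ be the
set of nodes at which $\ell=a$ and $\tilde\ell=\tilde a$, and suppose that
$|A|\ge\gamma n$. Then $A$ and $\overline A$ are blocks for both functions. The two
weightings differ on $O(n)$ arcs, so conditions~(i) and~(ii) give
\[
  I(a,-a)=I(\tilde a,-\tilde a),\qquad I(-a,a)=I(-\tilde a,\tilde a).
\]
For values of basic level functions, this forces $a=\tilde a$. Hence $\ell$ and
$\tilde\ell$ differ on at most $9\gamma n$ nodes, and a given remainder leaves at
most $2^{\varphi n}$ possibilities for $\ell$.

A code with a deficient variable can be specified as follows. Choose the variable, in
$n$ ways; the code on the other variables, in at most $F(n-1)$ ways; and $\ell$, in
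at most $2^{\varphi n}$ ways. Choose the profiles and the values of $b$ at the two
nodes of the variable, in $O(1)$ ways. Choose the stray arcs leaving these nodes,
with their weights, in at most $2^{\varphi n}$ ways. The other arcs leaving these
nodes can be weighted in $O(c_1^n)$ ways, and the arcs entering them are twins of
arcs already weighted. For small $\gamma$, the total is $\nu\,c^nF(n-1)$.

For a code with no deficient variable but with a deviant arc, choose the two
variables of that arc, the code on the other $n-2$ variables, and $\ell$. Then choose
the values of $\ell'$ and $b$ at the four nodes, the weights between the two
variables, and the stray arcs leaving the four nodes, with their weights. This can be
done in at most $2^{\varphi n}F(n-2)$ ways. The four profiles allow $O(c^{2n})$
choices for the remaining weights, independently for each third variable. Let $a$ be
the level given by Lemma~\ref{lem:deviant}. For small $\gamma$, at least $n/4$ third
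variables have a node of level $a$ and meet none of the chosen stray arcs. For each
of them, that lemma excludes at least a fraction $(t+1)^{-2}$ of the choices. So only
$O(c^{2n}\theta^{n/4})$ choices remain, and for small $\gamma$ the total is
$\nu\,c^{2n}F(n-2)$.
\qed
\end{proof}

\begin{delayedproof}[of Theorems~\ref{thm:integer} and~\ref{thm:rational}]
Let $F^*=R^*$ if $\mathcal F$ is the class of all codes, and $F^*=T^*$ if it is the
class of tight codes. Fix $\gamma$ as in Lemma~\ref{lem:rare}. By
Lemma~\ref{lem:regular}, at most
$(M+1)^{2n}c^{n^2/2}\,2^{-\delta n^2}=\nu F^*(n)$ codes have a weighting that is
regular for no basic $\ell$.

Consider a code $(w,b)$ such that $w$ is $(\ell,\gamma)$-regular and has neither a
deficient variable nor a deviant arc. Then $w\in W_{\ell'}$. For each node $i$ we
have $\min\Lambda\le\ell'(i)+1$, and so $h_i(\min\Lambda)=M$. Thus an arc of weight
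$M$ leaves $i$, and $b(i)=0$ by~\eqref{eq:unary}. The code is therefore layered.
Lemmas~\ref{lem:layered-upper} and~\ref{lem:rare} now give
\[
  F(n)\le(1+\nu)F^*(n)+\nu\cdot\bigl(c^nF(n-1)+c^{2n}F(n-2)\bigr).
\]
We have $c^nF^*(n-1)=O(F^*(n))$: this is immediate for $T^*$, and follows
from~\eqref{eq:ratio} for $R^*$. So $f(n)=F(n)/F^*(n)$ satisfies
\[
  f(n)\le1+\nu\cdot\bigl(1+f(n-1)+f(n-2)\bigr).
\]
As $\nu\to0$, induction shows that $f$ is bounded, and then the same inequality gives
\begin{equation}
\label{eq:codes}
  F(n)\le(1+\nu)F^*(n).
\end{equation}
By Lemma~\ref{lem:code}, $T(n,M)\le(1+\nu)T^*(n)$ and $R(n,M)\le(1+\nu)R^*(n)$. By
Lemma~\ref{lem:lower}, the octagons layered as in the two theorems already attain
these bounds up to a negligible fraction.
\qed
\end{delayedproof}

\begin{delayedproof}[of Corollary~\ref{cor:tight}]
The probability that $P$ is tight is $T(n,M)/R(n,M)$, so the first two claims follow
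from the theorems and~\eqref{eq:ratio}.

Let $M$ be odd. Choose uniformly a pair $(\ell,w)$ with $\ell$ integral and
$w\in W_\ell$. By Theorem~\ref{thm:rational} and the proof of Lemma~\ref{lem:lower},
the rational octagon with code $(w,0)$ is uniformly distributed up to a negligible
error in total variation. By~\eqref{eq:ratio}, the probability of having exactly $s$
outer variables is $O\bigl(2^{s-n/2}\lambda^{-2(s-n/2)^2}\bigr)$. Hence
$|s-n/2|\le\min\{\omega(n),n/4\}$ with probability $1-o(1)$. Given such an $\ell$,
with probability at least $1-n\theta^{n/4}$ every node $i$ of level $-1$ has a node
$k$ of level $0$ with $w(i,k)=w(i,\bk)=t-1$, and so $2y_i\le M-1$ on $P$. By
Lemma~\ref{lem:realize}, $\max_Py_i$ is then $(M-1)/2$ at the nodes of level $-1$ and
$M/2$ at all other nodes. So the variables with a fractional bound are exactly the
outer ones.
\qed
\end{delayedproof}

\begin{delayedproof}[of Corollary~\ref{cor:uniform}]
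The first inequality follows from Lemma~\ref{lem:realize} and~\eqref{eq:size},
applied to one flat or unate function. The second holds because $T(n,M)$ counts the
tight rational octagons.

For the third, fix an even $K$ with $(1+2/K)^8<1+\varepsilon$. The finitely many
values $M<K^2$ are covered by Theorem~\ref{thm:rational} and~\eqref{eq:ratio}. Let
$M\ge K^2$. If $w$ is a closed weighting for the side $M$, then $\lceil Kw/M\rceil$
is a closed weighting for the side $K$. By~\eqref{eq:codes}, there are at most
$2(K/2+1)^{2n(n-1)}$ of the latter once $n$ is large in terms of $K$. Each rounded
weight has at most $M/K+1$ preimages, and
\[
  (M/K+1)(K/2+1)\le(1+2/K)^2\,M/2\le(1+2/K)^2\,c^{1/4}.
\]
There are at most $(M+1)^{2n}$ choices for $b$, and Lemma~\ref{lem:code} completes
the proof.
\qed
\end{delayedproof}

\section{Conclusion and Future Work}
\label{sec:conclusion}

For every fixed side $M$, we have found the asymptotic number and the typical
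structure of the integer and of the rational octagons in $[0,M]^n$. When $M$ is even,
tightening leaves almost every strong closure unchanged. When $M$ is odd, it changes
almost every one, and the typical tightly closed graph has two levels where the
typical strong closure has three. These statements concern the uniform distribution
on octagons; they make no prediction about the octagons that arise in the analysis of
a particular program.

The sharp estimates are proved only for fixed $M$, and the use of the removal lemma
makes the required $n$ very large. For growing $M$ we have only
Corollary~\ref{cor:uniform}, which is too coarse to compare the two counts. It would
be interesting to know how fast $M$ may grow with $n$ before
Theorems~\ref{thm:integer} and~\ref{thm:rational} fail, and how the probability of
being tight behaves beyond that point.

\end{document}
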